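\documentclass[preprint,12pt,a4paper]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EX}{\mathrm{EX}}
\newcommand{\EU}{\mathrm{EU}}
\newcommand{\EG}{\mathrm{EG}}
\newcommand{\Report}{\mathrm{Report}}
\newcommand{\Sift}{\mathrm{Sift}}

\begin{document}

\begin{frontmatter}

\title{Generalized Possibilistic CTL Model Checking in Expected Time Near-Linear in the Transition Matrix, for Formulae of Moderate Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the time needed to check a formula $\Phi$ of generalized possibilistic computation tree logic (GPoCTL) on a structure with $n$ states, given by its $n\times n$ transition matrix. Li and Ma proved the bound $O(size(M)\cdot poly(n)\cdot|\Phi|)$, and even the classical CTL algorithm pays for one pass through the structure per temporal operator. We show that this product can be avoided. There is a constant $\gamma>0$ such that, if $|\Phi|\le 2^{\gamma\sqrt{\log n}}$, a randomized algorithm that never errs computes the value of $\Phi$ at a state in expected time $n^2(\log|\Phi|+\log\log n)^{O(1)}$. Negation and step bounds are allowed. For formulae in the same range without step bounds, the values at all states are computed in expected time $\sqrt{|\Phi|}\,n^2\log^{O(1)}n$. The first result also applies to classical CTL. The algorithms use fast rectangular matrix multiplication, and they give a gain only on dense structures.
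\end{abstract}

\begin{keyword}
Model checking; possibility theory; generalized possibilistic computation tree logic; time complexity; online matrix-vector multiplication.
\end{keyword}

\end{frontmatter}

\section{Introduction}

In model checking, a system is described by a Kripke structure, a requirement is written in a temporal logic, and an algorithm compares the two. For computation tree logic (CTL), the labeling algorithm of Clarke, Emerson and Sistla \cite{ces86} treats the subformulae one after another and traverses the structure for each of them. Its running time is the size of the structure times the length of the formula.

When the knowledge about a system is incomplete or vague, transitions and labels can be given degrees in $[0,1]$. Li, Li and Ma \cite{llm15} based such a version of CTL on possibility measures. Li and Ma \cite{lm14} extended it to generalized possibilistic CTL (GPoCTL), in which a formula $\Phi$ has a degree $\|\Phi\|(s)$ at each state $s$ of a generalized possibilistic Kripke structure (GPKS) $M$. Their main theorem \cite[Theorem 5.1]{lm14} says that this degree can be computed in time $O(size(M)\cdot poly(n)\cdot|\Phi|)$, where $n$ is the number of states. The approach was later carried over to lattices of degrees \cite{lll19}.

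Known techniques remove most of the factor $poly(n)$. Cutting the degrees at a threshold reduces multi-valued model checking to the classical problem \cite{gc03,bg04}, and a binary search on the threshold then takes time $O(|\Phi|\,n^2\log(n|\Phi|))$. Algorithms for bottleneck paths \cite{gt88,cktzz16,dlwx18} can lower the logarithmic overhead for the until operator. All these methods leave the factor $|\Phi|$ in place. Word parallelism and table lookup \cite{w07} divide the product only by powers of $\log n$.

The present paper is about this remaining factor. As in \cite{lm14}, the transitions are given by an $n\times n$ matrix. Our algorithms are randomized and always correct, and the bounds are on expected time. For an absolute constant $\gamma>0$ and all formulae with $|\Phi|\le 2^{\gamma\sqrt{\log n}}$, we prove the following.

(1) The degree $\|\Phi\|(s)$ can be computed in time $n^2(\log|\Phi|+\log\log n)^{O(1)}$, for the whole logic (Theorem \ref{th:main}). The dependence on $|\Phi|$ thus drops from linear to polylogarithmic. Time $\Omega(n^2)$ is needed even for a fixed formula.

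(2) If $\Phi$ has no step bounds, the degrees at all states can be computed in time $\sqrt{|\Phi|}\,n^2\log^{O(1)}n$ (Theorem \ref{th:all}). The same bound with step bounds would give a near-quadratic algorithm for triangle detection (Proposition \ref{pr:triangle}).

For longer formulae we obtain a saving of a factor $2^{\Omega(\sqrt{\log n})}$. We claim no gain for formulae of constant length, or for sparse structures given by adjacency lists.

The closest earlier work is the algorithm of Larsen and Williams \cite{lw17} for online Boolean matrix-vector multiplication, which amounts to evaluating crisp next operators. We take its central idea: recognize dense submatrices by sampling, remember the sparse submatrices already read, and find the unread entries by listing orthogonal vectors. Their bound for $q$ products contains the terms $qn^2/Z$ and $n^2Z$ for a parameter $Z$, so it is never below $\sqrt q\,n^2$. Bringmann et al.\ \cite{bgkl24} applied that algorithm to acceptance by nondeterministic automata, which corresponds to nested next operators with atomic guards. Their hardness hypothesis for this problem was recently refuted \cite{nfa26}. For those special formulae, at suitable polynomial lengths, a saving larger than our $2^{\Omega(\sqrt{\log n})}$ is therefore known.

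We add three things to \cite{lw17}. Unread entries are listed at polylogarithmic cost each, which replaces $\sqrt q$ by $\log^{O(1)}q$. The until and always operators, whose fixpoint iterations may have $n$ dependent steps, are reduced to few submatrix queries. Finally, what has been read is shared between different thresholds. To our knowledge, (1) is new even for classical CTL.

Section 2 recalls GPoCTL and the tools that we cite. Section 3 shows how to report the transitions in a submatrix, and Section 4 uses this to evaluate crisp temporal operators. Section 5 proves the main theorem. Section 6 treats all states at once. Section 7 gives a small example, and Section 8 concludes.

\section{Preliminaries}

In this section we fix the logic and the model of computation, and state two known results. Logarithms are to base $2$, and $\vee$, $\wedge$ denote maximum and minimum.

\subsection{Generalized possibilistic CTL}

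\begin{definition}[\cite{lm14}]
A finite GPKS $M=(S,P,I,AP,L)$ consists of a finite set $S$ of states, a transition matrix $P:S\times S\to[0,1]$, an initial distribution $I:S\to[0,1]$, a finite set $AP$ of atomic propositions, and a labeling $L:S\times AP\to[0,1]$. We put $n=|S|$. The GPoCTL state formulae are
\[
\Phi::=true\mid a\mid\Phi\wedge\Phi\mid\neg\Phi\mid Po(\bigcirc\Phi)\mid Po(\Phi\sqcup^{\le h}\Phi)\mid Po(\square\Phi),
\]
where $a\in AP$ and $h\in\mathbb N\cup\{\infty\}$. We write $\sqcup$ for $\sqcup^{\le\infty}$ and call a finite $h$ a step bound. The length $|\Phi|$ is the number of occurrences of state subformulae in $\Phi$.
\end{definition}

For $f,g:S\to[0,1]$, define three vectors as follows, where the joins over sequences range over all sequences of states with $s_0=s$:
\begin{align*}
\mathsf X(g)(s)&=\bigvee_{v\in S}P(s,v)\wedge g(v),\\
\mathsf U_h(f,g)(s)&=\bigvee_{s_0\cdots s_j,\ 0\le j\le h}\Big(g(s_j)\wedge\bigwedge_{i<j}\big(f(s_i)\wedge P(s_i,s_{i+1})\big)\Big),\\
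\mathsf G(f)(s)&=\bigvee_{s_0s_1\cdots}\ \bigwedge_{i\ge0}\big(f(s_i)\wedge P(s_i,s_{i+1})\big).
\end{align*}
Let $r_P=\mathsf G(1)$. We use the semantics in the form derived in \cite[Section 5]{lm14}. Namely, $\|true\|=1$, $\|a\|=L(\cdot,a)$, $\|\Phi\wedge\Psi\|=\|\Phi\|\wedge\|\Psi\|$, $\|\neg\Phi\|=1-\|\Phi\|$, and
\begin{equation}\label{eq:sem}
\begin{aligned}
\|Po(\bigcirc\Phi)\|&=\mathsf X(\|\Phi\|\wedge r_P),\\
\|Po(\Phi\sqcup^{\le h}\Psi)\|&=\mathsf U_h(\|\Phi\|,\|\Psi\|\wedge r_P),\\
\|Po(\square\Phi)\|&=\mathsf G(\|\Phi\|).
\end{aligned}
\end{equation}
The \emph{model-checking problem} of \cite{lm14} is to compute $\|\Phi\|(s)$ from $M$, $\Phi$ and $s$.

The \emph{candidates} are the numbers $0$, $1$, $P(u,v)$, $1-P(u,v)$, $L(u,a)$ and $1-L(u,a)$, for $u,v\in S$ and $a$ occurring in $\Phi$, taken with multiplicity. By induction, every value of every subformula is a candidate.

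\subsection{Model of computation}

We use a random access machine with words of $\Theta(\log(n|\Phi|))$ bits that draws uniform random integers in constant time. The functions $P$ and $L$ are given as arrays. Degrees are only copied, compared and complemented ($x\mapsto1-x$), each at unit cost. A step bound above $n$ can be replaced by $n$, so we assume that step bounds fit in a word. We assume throughout that $n$ exceeds a suitable constant.

\subsection{Two algebraic tools}

\begin{proposition}[Coppersmith \cite{c82}; see also \cite{w18,cw21}]\label{pr:copp}
Over a prime field with at most $N$ elements, an $N\times D$ matrix and a $D\times N$ matrix with $D\le N^{0.1}$ can be multiplied in time $N^2\log^{O(1)}N$.
\end{proposition}

\begin{proposition}[Small-bias sets \cite{nn93,aghp92}]\label{pr:bias}
Given $t$ and $\varepsilon>0$, one can construct in time polynomial in $t/\varepsilon$ a nonempty multiset $\Xi$ of subsets of $[t]=\{1,\dots,t\}$ such that
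\[
\Big|\sum_{\xi\in\Xi}(-1)^{|\xi\cap Z|}\Big|\le\varepsilon|\Xi|\qquad\text{for every nonempty }Z\subseteq[t].
\]
\end{proposition}

\section{Reporting the transitions in a submatrix}

In this section we build a data structure that answers a sequence of submatrix queries without returning to the zero entries it has already read.

\subsection{Listing disjoint pairs}

Let $A,B\subseteq S$, and let sets $x_u\subseteq[t]$ for $u\in A$ and $y_v\subseteq[t]$ for $v\in B$ be given as bit arrays. Call $v\in B$ a \emph{partner} of $u\in A$ if $x_u\cap y_v=\emptyset$. Let $K$ be the least power of two with $K\ge t$.

The first lemma is the counting method of Chan and Williams \cite{cw21}; a blockwise version also appears in \cite{kps26}. We include a proof because we need an overhead that is polylogarithmic in $t$ rather than in $n$.

\begin{lemma}\label{le:count}
There is a constant $\delta>0$ such that the following holds for $2\le t\le2^{\delta\sqrt{\log n}}$. Given $A'\subseteq A$ and $p\le2n$ sets $H_1,\dots,H_p\subseteq B$ of size at most $K$, the number of partners of $u$ in $H_j$ can be computed for all $u\in A'$ and all $j$ in time $|A'|\,p\log^{O(1)}t+O(n^{3/2})$.
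\end{lemma}

\begin{proof}
Take $\Xi$ from Proposition \ref{pr:bias} with $\varepsilon=1/(4K)$, and put
\[
\Sigma(u,j)=\sum_{v\in H_j}\sum_{\xi\in\Xi}(-1)^{|\xi\cap x_u\cap y_v|}.
\]
A partner of $u$ contributes $|\Xi|$, and any other $v$ contributes at most $|\Xi|/(4K)$ in absolute value. Hence the required number is the integer nearest to $\Sigma(u,j)/|\Xi|$. Let $\ell$ be least with $2^\ell>2K|\Xi|$, so that $\ell=O(\log t)$. As $|\Sigma(u,j)|\le K|\Xi|$, it suffices to find $\Sigma(u,j)$ modulo $2^\ell$.

For every finite set $Z$ we have $(-1)^{|Z|}=(1-2)^{|Z|}=\sum_{Y\subseteq Z}(-2)^{|Y|}$. Therefore
\begin{equation}\label{eq:product}
\Sigma(u,j)\equiv\sum_{Y\subseteq[t],\ |Y|<\ell}\big(c_Y\,\mathbf 1[Y\subseteq x_u]\big)\cdot\big|\{v\in H_j:Y\subseteq y_v\}\big|\pmod{2^\ell},
\end{equation}
where $c_Y\in[0,2^\ell)$ is the residue of $(-2)^{|Y|}\,|\{\xi\in\Xi:Y\subseteq\xi\}|$. The right side is an entry of a product of two nonnegative integer matrices, with outer dimensions $|A'|$ and $p$ and inner dimension at most $D=(t+1)^\ell$. The entries of the product are below $D^3$, so we may compute it modulo a prime between $D^3$ and $2D^3$.

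Put $N=D^{10}$. Then $\log N=O(\log^2t)$, and we choose $\delta$ so that $N\le n^{1/10}$. Finding $\Xi$ and the prime and writing down the two matrices takes time $O(n^{3/2})$. Cut both outer dimensions into groups of $N$, padding with zeros, and apply Proposition \ref{pr:copp} to each pair of groups. This takes time $(|A'|+N)(p+N)\log^{O(1)}N$, which is within the stated bound.
\end{proof}

From now on $\delta$ is this constant, and
\[
\gamma=\delta/8.
\]
We pass from counting to listing by isolating a partner at random and reading off the bits of its position. This device is familiar from the computation of witnesses \cite{an96} and of sparse matrix products \cite{p13}.

\begin{lemma}\label{le:list}
Let $2\le t\le2^{\delta\sqrt{\log n}}$, and let $z$ be the number of pairs $(u,v)$ such that $v$ is a partner of $u$. These pairs can be listed without error in expected time $(n^2/t+z)\log^{O(1)}t$.
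\end{lemma}

\begin{proof}
Add dummy elements to $B$ until it has $n'=K\lceil n/K\rceil\le2n$ elements. Dummies are never partners, and they are left out of the sets passed to Lemma \ref{le:count}.

Step 1. Divide $B$ into fixed blocks of size $K$ and count the partners of each $u\in A$ in each block. This takes time $(n^2/t)\log^{O(1)}t$ and gives the total number $z_u$ of partners of $u$. Let $d(u)$ be the largest power of two $d\le K$ such that $d=1$ or $dz_u\le n'/2$. If $d(u)<K$, then $2d(u)z_u>n'/2$. So in all cases
\begin{equation}\label{eq:buckets}
n'/d(u)\le n'/K+4z_u.
\end{equation}

Step 2. For each power of two $d\le K$, let $A_d=\{u:d(u)=d\}$ and make $2\log K$ independent trials of the following kind. Permute $B$ at random and cut it into buckets of size $d$, numbering the positions in each bucket from $0$ to $d-1$. For every $u\in A_d$, count its partners in each bucket. For each of the $\log d$ bits, count also its partners in the part of the bucket where that bit of the position is $1$. If a bucket contains exactly one partner of $u$, these counts spell out its position, and we record the pair.

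A trial is one application of Lemma \ref{le:count} with $(1+\log d)\,n'/d\le n'$ sets. There are $O(\log^2t)$ trials in all. By \eqref{eq:buckets}, Step 2 takes time $(n^2/t+z)\log^{O(1)}t$. Repeated pairs are removed within this time, one $u$ after another, using a marker array of length $n$.

Step 3. For every $u$ and every fixed block, compare the number of recorded partners with the count from Step 1. If some are missing, test all elements of the block directly, in time $O(Kt)$. The list is now complete.

It remains to bound the cost of these direct tests. In one trial, a given partner of $u\in A_d$ shares its bucket with another partner with probability at most $(d-1)(z_u-1)/(n'-1)\le1/2$. It is therefore missed in Step 2 with probability at most $K^{-2}$. The direct tests take expected time $O(zK^{-2}\cdot Kt)=O(z)$.
\end{proof}

\subsection{The data structure}

Let $E\subseteq S\times S$ be a relation whose membership can be tested in constant time. We allow a set of pairs to be declared \emph{volatile} at the start. Their membership in $E$ may change between queries, while that of all other pairs stays fixed. The query $\Report(A,B)$ must return $E\cap(A\times B)$. We call the elements of $A$ its \emph{rows}. Queries may depend on earlier answers.

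\begin{proposition}\label{pr:report}
Let $2\le t\le2^{\delta\sqrt{\log n}}$. Suppose that there are at most $t$ queries and that each state is a row of at most $\rho$ of them. Suppose also that the volatile pairs and the pairs returned before the last query number at most $\mu$ together. Then the queries can be answered without error in total expected time $n^2\log^{O(1)}t+O(\rho\mu)$, including initialization.
\end{proposition}

\begin{proof}
Mark the volatile pairs in a table. For every state $u$ keep a list $W(u)$, which initially holds the volatile pairs $(u,v)$. Let $(A_i,B_i)$ be the $i$th query. When it arrives, we have stored the sets
\[
x_u=\{j<i:u\in A_j\},\qquad y_v=\{j<i:v\in B_j\}.
\]
Call a pair of $A_i\times B_i$ \emph{new} if it lies in no earlier $A_j\times B_j$. This holds exactly when $x_u\cap y_v=\emptyset$. List the new pairs by Lemma \ref{le:list}, and append each new pair $(u,v)$ that is in $E$ and is not volatile to $W(u)$. Then scan $W(u)$ for every $u\in A_i$ and return those pairs $(u,v)$ that have $v\in B_i$ and are currently in $E$.

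A pair of $E\cap(A_i\times B_i)$ is either volatile or was appended when it was new. Hence the answer is correct.

Let $z_i$ be the number of new pairs in query $i$. Conditionally on everything before it, their listing takes expected time $(n^2/t+z_i)\log^{O(1)}t$. A pair is new at most once, so $\sum_iz_i\le n^2$ in every run, and the listings take expected time $n^2\log^{O(1)}t$ in total. Scanning an entry during the query that appended it is covered by $z_i$. All other scans concern at most $\mu$ entries, each at most $\rho$ times. Updating the sets $x_u$ and $y_v$ costs $O(nt)$ in total.
\end{proof}

\section{Crisp temporal operators}

In this section we evaluate the classical operators by means of $\Report$. For a relation $E$ and sets $F,G\subseteq S$, the \emph{crisp operations} are the following.

(1) $\EX(G)$ is the set of states with an $E$-successor in $G$.

(2) $\EU_h(F,G)$ is the set of states $s_0$ that start an $E$-path $s_0\cdots s_j$ with $j\le h$, $s_j\in G$ and $s_i\in F$ for $i<j$.

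(3) $\EG(F)$ is the set of states that start an infinite $E$-path inside $F$.

\noindent The usual graph searches perform each of them in time $O(n^2)$.

A fixpoint computation may add or remove one state at a time, and we cannot afford a query for each step. However, both fixpoint computations work with a set $U$ that only shrinks. If a state has few neighbors in $U$, they can be reported once and for all. If it has many, it causes work only when $U$ has lost many elements.

\begin{lemma}\label{le:fix}
Let $T$ be an integer with $1\le T\le n$. Consider the computation of $X\cap\EX(G)$ for a given $X\subseteq S$, or of $\EU_h(F,G)$ with $X=F\cup G$, or of $\EG(F)$ with $X=F$. In each case there is a randomized procedure with the following properties.

(1) It returns the correct set or announces failure. Failure has probability at most $n^{-7}$.

(2) It makes at most $T+1$ queries $\Report$ to $E$ or to $E^{-1}$. Their row sets are pairwise disjoint subsets of $X$.

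(3) Every query returns at most $4n/T$ pairs per row, unless it is immediately followed by failure.

(4) Outside the queries it takes time $O(n^2/T+nT^2\log n)$.
\end{lemma}

\begin{proof}
We first describe a subroutine $\Sift(A,U)$ for a relation $R\in\{E,E^{-1}\}$. A neighbor of $u$ is a state $v$ with $(u,v)\in R$. Put $\lambda=\lceil30\ln n\rceil$. For each $u\in A$, draw $\lambda T$ independent uniform states and count the draws that are neighbors of $u$ in $U$. Let $A'$ consist of the $u$ whose count is below $2\lambda$. Call $\Report(A',U)$, store the neighbors returned for each $u\in A'$, and mark these states as \emph{listed}. Announce failure if some row receives more than $4n/T$ pairs.

A state of $A\setminus A'$ certainly has a neighbor in $U$. Call the execution \emph{good} if every state of $A\setminus A'$ has more than $n/T$ neighbors in $U$ and every state of $A'$ has at most $4n/T$. By the Chernoff bounds, a count with mean at most $\lambda$ reaches $2\lambda$ with probability at most $e^{-\lambda/3}$. A count with mean at least $4\lambda$ is below $2\lambda$ with probability at most $e^{-\lambda/2}$. So an execution is good with probability at least $1-n^{-9}$, whatever happened before.

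Each procedure below starts with no state listed, and passes only unlisted states of $X$ as the first argument of $\Sift$. It announces failure if it is about to call $\Sift$ more than $T+1$ times. We show that any set it returns is correct, and that it does not fail if all executions are good.

Case 1: next. Call $\Sift(X,G)$ for $E$. Return the unlisted states of $X$ and the listed states whose lists are nonempty.

Case 2: until. Run a backward breadth-first search from $G$ to depth $h$. Let $U$ be the set of undiscovered states of $F$, so that initially $U=F\setminus G$. Begin with $\Sift(X,U)$ for $E^{-1}$. When the search expands a state $v$, it must find the predecessors of $v$ in $U$ and remove them from $U$. If $v$ is listed, they all occur in its list, because $U$ only shrinks. If $v$ is unlisted, find and remove them by testing all $n$ states, and then call $\Sift$ on the unlisted states of $X$ and the current $U$. This is an exact breadth-first search, so the result is correct.

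Suppose that all executions are good. An unlisted $v$ had more than $n/T$ predecessors in $U$ at the previous execution, and none is left in $U$ after $v$ is expanded. Thus $U$ loses more than $n/T$ states between consecutive executions, and there are at most $T$ executions.

Case 3: always. Start with $U=F$ and proceed in rounds. A round first calls $\Sift$ for $E$ on the unlisted states of $U$ and the set $U$. It then deletes from $U$, for as long as possible, any listed state that has no successor in $U$. For this we keep for each listed state the number of its list entries still in $U$, and for each state pointers to the lists containing it. Return $U$ after a round that deletes nothing.

No state of $\EG(F)$ is ever deleted. After a round that deletes nothing, every state of $U$, listed or not, has a successor in $U$. Hence the result is $\EG(F)$.

Suppose that all executions are good, and consider a round that deletes at most $n/T$ states. At its end every unlisted state of $U$ still has a successor in $U$, and so does every listed one. The next round, if there is one, therefore deletes nothing. Fewer than $T$ rounds delete more than $n/T$ states, so there are at most $T+1$ rounds.

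This proves (1)--(3). Sampling takes time $O(nT^2\log n)$, and the direct tests in Case 2 take time $O(nT)$. The stored lists have total length $O(n^2/T)$, and each entry is handled a bounded number of times. This proves (4).
\end{proof}

\begin{theorem}\label{th:crisp}
Let $2\le q\le2^{2\gamma\sqrt{\log n}}$ be an integer. Let $E$ be a relation on $n$ states with a constant-time membership test and at most $n^2/q$ volatile pairs, which may change between operations. Any sequence of at most $q$ crisp operations, each of which may depend on the earlier results, can be performed without error in total expected time $n^2\log^{O(1)}q$.
\end{theorem}

\begin{proof}
Use Lemma \ref{le:fix} with $T=q^2$, and answer its queries with two instances of Proposition \ref{pr:report}, one for $E$ and one for $E^{-1}$. If a failure is announced, perform that operation and all later ones by the usual searches. This adds at most $qn^{-7}\cdot O(qn^2)$ to the expected time.

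The number of queries is at most $q(T+1)\le q^4\le2^{\delta\sqrt{\log n}}$. Each state is a row at most once per operation. We may therefore take
\[
t=q^4,\qquad\rho=q,\qquad\mu=\frac{n^2}{q}+q\cdot\frac{4n^2}{T}=\frac{5n^2}{q}.
\]
Then $\rho\mu=5n^2$, and the queries take expected time $n^2\log^{O(1)}q$. The remaining work is $O(q(n^2/T+nT^2\log n))=O(n^2)$, since $q=n^{o(1)}$.
\end{proof}

\begin{corollary}\label{co:ctl}
(1) On a Kripke structure given by its $n\times n$ adjacency matrix, the states satisfying a CTL formula $\Phi$ with $|\Phi|\le2^{\gamma\sqrt{\log n}}$ can be found in expected time $n^2\log^{O(1)}(2|\Phi|)$.

(2) For $2\le q\le2^{2\gamma\sqrt{\log n}}$, the Boolean products of an $n\times n$ matrix with $q$ vectors that arrive online can be computed in total expected time $n^2\log^{O(1)}q$, including preprocessing.
\end{corollary}

\begin{proof}
A CTL formula is evaluated by $O(|\Phi|)$ crisp operations and Boolean operations on sets of states \cite{ces86,bk08}. A Boolean matrix-vector product is an operation $\EX$.
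\end{proof}

\section{GPoCTL model checking}

We now return to degrees. A \emph{cut} is a set $J$ of the form $[\theta,1]$ or $(\theta,1]$. Its dual is the cut $J^*=\{x\in[0,1]:1-x\notin J\}$. Thus $[\theta,1]^*=(1-\theta,1]$ and $J^{**}=J$. Write
\[
[f]_J=\{s:f(s)\in J\},\qquad E_J=\{(u,v):P(u,v)\in J\}.
\]
The next proposition is the usual reduction to the crisp case; compare \cite{gc03,bg04} and \cite[Section 6]{lm14}.

\begin{proposition}\label{pr:cut}
For every cut $J$, with the crisp operations taken in $E_J$,
\begin{gather*}
[\mathsf X(g)]_J=\EX([g]_J),\qquad[\mathsf G(f)]_J=\EG([f]_J),\\
[\mathsf U_h(f,g)]_J=\EU_h([f]_J,[g]_J).
\end{gather*}
Consequently $[\,\|\Phi\|\,]_J$ can be computed with at most $|\Phi|+1$ crisp operations on each of $E_J$ and $E_{J^*}$, and $O(n|\Phi|)$ further time.
\end{proposition}

\begin{proof}
The joins and meets that define the three vectors range over finitely many distinct numbers, so they are attained. A maximum is in $J$ exactly when some term is in $J$, and a minimum exactly when all terms are. This gives the three identities, and also $[f\wedge g]_J=[f]_J\cap[g]_J$. Moreover, $[1-f]_J=S\setminus[f]_{J^*}$. By \eqref{eq:sem}, we may compute $[r_P]_J$ and $[r_P]_{J^*}$ once, and then the two sets of each subformula, from the atoms upwards.
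\end{proof}

A binary search for $\|\Phi\|(s)$ uses $\Theta(\log n)$ cuts when $|\Phi|\le n$. Starting afresh for each cut would cost a factor $\log n$. We avoid this by observing that the later cuts differ in few transitions, which can be declared volatile.

\begin{theorem}[Time complexity of GPoCTL model checking]\label{th:main}
Let $M$ be a finite GPKS with $n$ states, given by its transition matrix, let $s$ be a state, and let $\Phi$ be a GPoCTL formula, possibly with step bounds. A randomized algorithm that never errs computes $\|\Phi\|(s)$ in expected time
\[
n^2\,(\log|\Phi|+\log\log n)^{O(1)}\qquad\text{if }|\Phi|\le2^{\gamma\sqrt{\log n}},
\]
and in expected time $n^2\,|\Phi|\log|\Phi|\,/\,2^{\Omega(\sqrt{\log n})}$ otherwise.
\end{theorem}

\begin{proof}
Put $k=|\Phi|$. A \emph{test} at $\theta$ decides whether $\|\Phi\|(s)\ge\theta$, by Proposition \ref{pr:cut} with $J=[\theta,1]$. First test at $1$, and stop if the answer is positive. Otherwise put $\alpha=0$ and $\beta=1$, and maintain $\alpha\le\|\Phi\|(s)<\beta$.

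Call a candidate \emph{live} if it lies strictly between $\alpha$ and $\beta$. While there are live candidates, test at their median $\theta$ and replace $\alpha$ or $\beta$ by $\theta$ accordingly. Each such test at least halves their number. When none is left, $\|\Phi\|(s)=\alpha$, because this value is a candidate. With linear-time selection \cite{bfprt73}, finding the medians and discarding candidates takes time $O(n^2+nk)$ in total.

Suppose that $k\le2^{\gamma\sqrt{\log n}}$. There are at most $5n^2$ candidates, and hence at most $\tau=\lceil\log(5n^2)\rceil+2$ tests. Put $q=(k+1)\tau$, so that $q\le2^{2\gamma\sqrt{\log n}}$.

For each of the first $\lceil\log(5q)\rceil+1$ tests, use two fresh instances of Theorem \ref{th:crisp} without volatile pairs. Afterwards at most $n^2/q$ candidates are live. Let $\alpha_0$ and $\beta_0$ be the values of $\alpha$ and $\beta$ at that moment. Every later threshold $\theta$ lies in $(\alpha_0,\beta_0)$, and the two relations used by its test are
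\[
\{(u,v):P(u,v)\ge\theta\}\qquad\text{and}\qquad\{(u,v):1-P(u,v)<\theta\}.
\]
Membership in the first can depend on $\theta$ only if $P(u,v)\in(\alpha_0,\beta_0)$. Membership in the second can depend on $\theta$ only if $1-P(u,v)\in(\alpha_0,\beta_0)$. Each condition holds for at most $n^2/q$ pairs, which we declare volatile in the corresponding relation. All remaining tests together make at most $q$ crisp operations on each relation. They are therefore served by just two more instances of Theorem \ref{th:crisp}.

In all we use $O(\log q)$ instances and $O(n^2+nk\tau)=O(n^2)$ further time. The expected time is $n^2\log^{O(1)}q$, and $\log q=O(\log k+\log\log n)$.

Now suppose that $k>2^{\gamma\sqrt{\log n}}$. There are $O(\log(nk))$ tests. Within each test, start fresh instances of Theorem \ref{th:crisp} after every $\lfloor2^{\gamma\sqrt{\log n}}\rfloor$ operations. A test then takes expected time $k\,2^{-\gamma\sqrt{\log n}}\,n^2\log^{O(1)}n$. The powers of $\log n$ are absorbed by $2^{\Omega(\sqrt{\log n})}$, which gives the second bound.
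\end{proof}

The procedure for $|\Phi|\le2^{\gamma\sqrt{\log n}}$ is summarized below, with $q$ as in the proof.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1:} GPoCTL model checking at a state
\smallskip\hrule\smallskip
\noindent Input: a finite GPKS $M$, a state $s$ and a formula $\Phi$.\\
Output: $\|\Phi\|(s)$.
\begin{enumerate}
\item If the test at $1$ is positive, return $1$. Otherwise set $\alpha\gets0$ and $\beta\gets1$.
\item While some candidate is live, do the following.
\begin{enumerate}
\item Let $\theta$ be the median of the live candidates.
\item Test at $\theta$. Use fresh data structures during the first $\lceil\log(5q)\rceil+1$ tests, and one common pair of data structures for all later tests.
\item If the test is positive, set $\alpha\gets\theta$. Otherwise set $\beta\gets\theta$.
\end{enumerate}
\item Return $\alpha$.
\end{enumerate}
\hrule\medskip

\begin{remark}
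(1) The factor $n^2$ is necessary. Divide the states other than $s$ into two halves. Give $s$ a transition of degree $1$ to each state of the first half. Let $a$ hold exactly on the second half, whose states carry loops of degree $1$. Let the entries from the first half to the second be arbitrary bits, and let all other entries be $0$. Then $\|Po(true\sqcup a)\|(s)$ is the disjunction of $\Omega(n^2)$ bits. When they are all $0$, an algorithm that never errs must read them all.

(2) For an interval $J$, Li and Ma \cite[Section 6]{lm14} consider the set of all states $s$ with $\|\Phi\|(s)\in J$. An interval is a difference of two cuts. So, for $|\Phi|\le2^{\gamma\sqrt{\log n}}$, Proposition \ref{pr:cut} and Theorem \ref{th:crisp} give this set in expected time $n^2\log^{O(1)}(2|\Phi|)$, with step bounds allowed.
\end{remark}

\section{GPoCTL model checking at all states}

The algorithm of \cite{lm14} returns the whole vector $\|\Phi\|$. Different states now need different thresholds, so a few relations $E_J$ no longer suffice. We instead sort every row of $P$ and cut it into equal pieces, as is done for dominance and max-min products \cite{m91,dp09}.

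\begin{theorem}\label{th:all}
Let $M$ be a finite GPKS with $n$ states, given by its transition matrix, and let $\Phi$ be a GPoCTL formula without step bounds. A randomized algorithm that never errs computes $\|\Phi\|(s)$ for all $s\in S$ in expected time $\sqrt{|\Phi|}\,n^2\log^{O(1)}n$ if $|\Phi|\le2^{\gamma\sqrt{\log n}}$, and in expected time $n^2|\Phi|/2^{\Omega(\sqrt{\log n})}$ otherwise.
\end{theorem}

\begin{proof}
First let $k=|\Phi|\le2^{\gamma\sqrt{\log n}}$. Put $b=\lceil\sqrt k\rceil$ and $w=\lceil n/b\rceil$. Sort the distinct candidates, and sort each row and each column of $P$ in decreasing order, recording the position of every entry. This takes time $O(n^2\log n)$. By \eqref{eq:sem}, we must compute at most $k+1$ vectors $z$ of the form $\mathsf X(g)$, $\mathsf U_\infty(f,g)$ or $\mathsf G(f)$, where $f$ and $g$ are already known.

For each such vector, all states perform a binary search among the sorted candidates, in $O(\log n)$ common rounds. All states halve their intervals by the same rule, so that any two current intervals are equal or disjoint. In a round, a state $u$ whose interval is not a singleton must decide whether $z(u)\ge\theta_u$, where $\theta_u$ is the least candidate in the upper half of its interval.

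Step 1: successors in a prefix. Suppose that $S$ is ordered and that each such $u$ is given a prefix $H_u$ of this order. We want the set
\[
D=\{u:P(u,v)\ge\theta_u\text{ for some }v\in H_u\}.
\]
Group the states by the number $i=\lfloor|H_u|/w\rfloor\le b$. For each group $X$, compute $X\cap\EX(G)$ in the relation $\{(u,v):u\in X,\ P(u,v)\ge\theta_u\}$, where $G$ consists of the first $iw$ states. Test the fewer than $w$ remaining states of $H_u$ directly. So $D$ is found with at most $b+1$ crisp operations on disjoint sets $X$, and $O(nw)$ further time.

Step 2: one round. For $z=\mathsf X(g)$, order $S$ by decreasing $g$ and take $H_u=\{v:g(v)\ge\theta_u\}$. Then $z(u)\ge\theta_u$ exactly when $u\in D$.

For the other two operators, call the states with a common interval a \emph{class}, and order $S$ by decreasing interval. Let $H_u$ be the union of the classes above that of $u$, and compute $D$. Consider a class $C$ with threshold $\theta$ and with the set $H$ of states above it. Put
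\[
F=\{u\in C:f(u)\ge\theta\},\qquad G=\{u\in C:g(u)\ge\theta\},
\]
where $G$ is needed only for until. We claim that, in $E_{[\theta,1]}$,
\begin{equation}\label{eq:class}
\{u\in C:z(u)\ge\theta\}=
\begin{cases}
\EU_\infty\big(F,\,G\cup(F\cap D)\big)&\text{if }z=\mathsf U_\infty(f,g),\\
\EG(F)\cup\EU_\infty(F,\,F\cap D)&\text{if }z=\mathsf G(f).
\end{cases}
\end{equation}
Indeed, by Proposition \ref{pr:cut} the inequality $z(u)\ge\theta$ is witnessed by a path. As there is no step bound, each suffix of that path is a witness for its own first state. The path therefore avoids the classes below $C$, where $z<\theta$. Either it stays in $C$, or it first leaves $C$ by a transition from $F\cap D$ into $H$. This proves one inclusion. For the other, every state of $H$ has $z\ge\theta$, so a path in $F$ that ends in $F\cap D$ extends to a witness.

The right side of \eqref{eq:class} involves only transitions inside $C$. If $|C|\le w$, we evaluate it by the usual searches in time $O(|C|^2)$, which sums to $O(nw)$ over all such classes. There are fewer than $b$ larger classes. For these, and for the operations of Step 1, we use Lemma \ref{le:fix}. Thus a round uses that lemma at most $3b+1$ times, and each state belongs to at most three of the sets $X$.

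Step 3: the queries. Let $R=\Theta(k\log n)$ be an integer bounding the total number of rounds, and use Lemma \ref{le:fix} with $T=R^2$. For $1\le j\le b$, let $E^j$ consist of the first $\min(jw,n)$ pairs of every sorted row. Keep one instance of Proposition \ref{pr:report} for each $E^j$ during the whole computation. Do the same for the sorted columns, which serve the inverse relations.

In every relation used above, the neighbors of a state $u$ form a prefix of its sorted row or column. Its length $p_u$ is found by binary search. To answer $\Report(A,B)$, pass the rows with $\lfloor p_u/w\rfloor=j\ge1$ to the $j$th instance, together with $B$. For every row, test the fewer than $w$ remaining positions of its prefix directly. All pairs returned by an instance belong to the answer.

Each instance receives at most $t=(3b+1)R(T+1)=O(k^{7/2}\log^3n)$ queries, and $t\le2^{\delta\sqrt{\log n}}$. We may take $\rho=3R$ and $\mu=3R\cdot4n^2/T$, so that $\rho\mu=O(n^2)$. The $2b$ instances therefore take expected time $b\,n^2\log^{O(1)}n$. The direct tests, the small classes and the ordering of the states take time $O(Rnw)=O(\sqrt k\,n^2\log n)$. The work in Lemma \ref{le:fix}(4) sums to $O(bR(n^2/T+nT^2\log n))=O(n^2)$. Failures are handled as in Theorem \ref{th:crisp}. This proves the first bound.

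The argument used only that we perform $O(k)$ operations whose arguments are earlier results or are among $O(k)$ given vectors. For a longer formula, evaluate the subformulae from the atoms upwards in groups of $k_0=\lfloor2^{\gamma\sqrt{\log n}}\rfloor$. The vectors that a group needs from earlier groups are treated as labels. The expected time is $(|\Phi|/\sqrt{k_0})\,n^2\log^{O(1)}n$, which gives the second bound.
\end{proof}

Step bounds are allowed in Theorem \ref{th:main} but not in Theorem \ref{th:all}. The next proposition explains the difference. It adapts a path construction that Roditty and Zwick \cite{rz11} used for dynamic shortest paths.

\begin{proposition}\label{pr:triangle}
Suppose that the vector $\|Po(true\sqcup^{\le h}a)\|$, with $h$ part of the input, can be computed in time $\tau(n)$ on structures with $n$ states. Then a triangle in a graph with $N$ vertices can be detected in time $\tau(8N)+O(N^2)$.
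\end{proposition}

\begin{proof}
Let the graph be simple, with vertex set $[N]$. Take states $d_1,\dots,d_{2N}$ and, for $i\in[N]$, states $p_i$, $q_i$ and $(i,0),\dots,(i,3)$. Give degree $1$ to the transitions of the paths
\[
d_{2N}\to\cdots\to d_1\to p_N\to\cdots\to p_1\qquad\text{and}\qquad q_1\to\cdots\to q_N,
\]
to a loop at $q_N$, and to $(i,l)\to(j,l+1)$ whenever $i$ and $j$ are adjacent and $0\le l\le2$. Give degree $1/i$ to $p_i\to(i,0)$ and to $(i,3)\to q_i$. All other degrees are $0$. Let $a$ have degree $1$ at $q_N$ and $0$ elsewhere, and put $h=2N+5$.

A path from $d_{2i}$ to $q_N$ with all degrees at least $1/i$ passes through some $(j,0)$ and some $(j',3)$ with $j,j'\le i$. It first reaches $q_N$ after $2i+(N-j)+5+(N-j')$ steps, and this is at most $h$ exactly when $j=j'=i$. Since $r_P(q_N)=1$, the value at $d_{2i}$ is at least $1/i$ exactly when $i$ lies on a triangle.
\end{proof}

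\section{An illustrative example}

We follow two tests on the structure of \cite[Example 5.1]{lm14}. It has states $s_0,\dots,s_3$, with
\[
P=\begin{pmatrix}0&0.8&0&0.9\\0&0&0.2&0.5\\0&0&0.9&0\\0&0.7&0.6&0.4\end{pmatrix},\qquad
\begin{aligned}\|b\|&=(0.8,1,0,0.5),\\ \|c\|&=(0,0,0.7,1).\end{aligned}
\]
Let $\Phi=Po(b\sqcup c)$. For $J=[0.6,1]$, the relation $E_J$ consists of $s_0\to s_1$, $s_0\to s_3$, $s_2\to s_2$, $s_3\to s_1$ and $s_3\to s_2$. Hence $[r_P]_J=\{s_0,s_2,s_3\}$, and
\[
[\,\|\Phi\|\,]_J=\EU_\infty(\{s_0,s_1\},\{s_2,s_3\})=\{s_0,s_2,s_3\}.
\]
For $J=[0.7,1]$, only the transition $s_3\to s_2$ disappears, and both sets become $\{s_2\}$. No candidate lies strictly between the two thresholds, so $\|\Phi\|(s_0)=0.6$, in agreement with \cite{lm14}.

To see how Proposition \ref{pr:report} saves work, consider two queries to $E_{[0.6,1]}$. The query $\Report(\{s_1,s_2\},S)$ reads eight new pairs and stores only $(s_2,s_2)$. In a subsequent query $\Report(\{s_1,s_2,s_3\},\{s_0,s_2\})$, the only new pairs are $(s_3,s_0)$ and $(s_3,s_2)$. The pair $(s_2,s_2)$ comes from the stored list, and the three other pairs are not looked at.

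\section{Conclusion}

For structures given by their transition matrices and formulae of length at most $2^{\gamma\sqrt{\log n}}$, the GPoCTL model-checking problem can be solved in expected time within a factor $(\log|\Phi|+\log\log n)^{O(1)}$ of the time needed to read the matrix. Without step bounds, the degrees at all states can be found within a factor $\sqrt{|\Phi|}\log^{O(1)}n$ of that time.

The restriction on the length comes from the inner dimension $2^{O(\log^2t)}$ in Lemma \ref{le:count}. We do not know whether near-quadratic time is possible for formulae of length $n^{\varepsilon}$. It also remains to decide whether the factor $\sqrt{|\Phi|}$ in Theorem \ref{th:all} can be made polylogarithmic, and whether randomization can be avoided.

\end{document}
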